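# Optimal Confidence Intervals of Off-policy Evaluation under Arbitrary Dependence: A Min–Max Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for off-policy evaluation (OPE) can be valid however the data were logged, provided that a class $\mathcal Q$ contains the true Q-function. Such an interval is short when a second class $\mathcal W$ contains the density ratio. Existing guarantees in this setting are of order $\sqrt{\log(|\mathcal Q||\mathcal W|)/n}$. We determine the optimal length. For weights bounded by $B$ and a fixed confidence level, it is of order

$$\sqrt{\frac{B\log\min(|\mathcal Q|,|\mathcal W|)}{n}}+\frac{B\log\max(|\mathcal Q|,|\mathcal W|)}{n}.$$

Only the smaller class is paid for at the root-$n$ rate, and the horizon enters only through $B$. The upper bound combines Bellman tests whose weights are learned online with an energy identity for pairs of Q-functions. It needs no completeness assumption. The lower bound matches it up to universal constants in every parameter, including the confidence level, and applies to all valid procedures.

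## 1 Introduction

Off-policy evaluation estimates the value of a target policy from logged transitions. Logs are often produced by unknown and changing policies, so it is useful to have intervals that assume nothing about how state-action pairs were chosen. Feng et al. (2021) constructed such intervals for infinite-horizon problems. Their method discards each $q\in\mathcal Q$ whose Bellman residual correlates with some weight in $\mathcal W$, and reports the range of values that remain. Validity needs only that $\mathcal Q$ contain the true Q-function. The class $\mathcal W$ affects only the length.

How short such an interval can be has remained open. The difficulty is that the density ratio depends on the whole log. Under arbitrary dependence it may be determined after the noise has been observed, so it cannot be treated as a fixed nuisance function. Known analyses respond with a uniform bound over both classes, which puts the larger class under the square root.

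We show that this is avoidable, but that the smaller class must stay there. The optimal length is given by the formula in the abstract (Theorem 7.2). Write $M_{\min}$ and $M_{\max}$ for the smaller and larger class size. In the worst case, an interval of length $\varepsilon$ at a fixed confidence level requires

$$n\asymp B\left(\frac{\log M_{\min}}{\varepsilon^2}+\frac{\log M_{\max}}{\varepsilon}\right)$$

transitions, while previous bounds require order $\log M_{\max}/\varepsilon^2$. In particular, with a small value class one can search a very large weight class without changing the leading term.

The upper bound has two ingredients.

1. For each pair of candidate Q-functions, an online learner searches $\mathcal W$ for a weight that separates them. Testing the learned weights costs $\log|\mathcal Q|$, and $\log|\mathcal W|$ appears only in the learner's regret.
2. An energy identity shows that two surviving candidates have nearly equal temporal differences along the target policy. This makes the regret a second-order term, with no loss in the horizon.

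**Outline.** Section 2 states the problem and Section 3 reviews related work. Sections 4 and 5 present the energy identity and the tests. Section 6 bounds the length of the resulting interval, and Section 7 proves its optimality. All proofs are in the Appendix.

## 2 Background, Data Assumption, Problem Setting

Let $\mathcal X$ be the state-action space, $\gamma\in(0,1)$ the discount factor, and $\nu$ the known initial law under the target policy $\pi$. From $x$, the environment and $\pi$ generate a reward and a next pair $(r,x')\sim P(\cdot\mid x)$. The Q-function $q_*$ is the bounded solution of $q(x)=\mathbb E[r+\gamma q(x')\mid x]$, and the target is $J_*=\nu(q_*)$.

We assume that the rewards, $q_*$ and all candidate Q-functions take values in $[0,1]$. Problems with per-step rewards in $[0,1]$ are included after multiplying the rewards by $1-\gamma$. The occupancy measure $d_*=\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(x_t)$ has mass $1/(1-\gamma)$. With $Ph(x)=\mathbb E[h(x')\mid x]$, it satisfies

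$$\int (h-\gamma Ph)\,\mathrm d d_*=\nu(h)\qquad\text{for all bounded }h.\tag{1}$$

**Assumption 2.1 (Data Assumption; Feng et al., 2021).** The data are $D_n=(x_i,r_i,x_i')_{i\le n}$. Given $D_{<i}$ and $x_i$, the pair $(r_i,x_i')$ has law $P(\cdot\mid x_i)$.

The choice of $x_i$ may depend on the past and on the environment. An *instance* is an environment together with a data law satisfying Assumption 2.1.

**Goal.** An interval $I=I(D_n)$, possibly randomized, is *valid for $\mathcal Q$* if $\Pr(J_*\in I)\ge1-\delta$ on every instance with $q_*\in\mathcal Q$. No valid interval is short on all instances, so we measure length on those with adequate data.

Let $\mathcal W$ be a class of functions $\omega:\mathcal X\to[0,B]$, with $B\ge1$. For a lag $\tau\ge1$, define the average design and the error of a weight by

$$\bar\mu_\tau=\frac1n\sum_{i=1}^n\mathrm{Law}(x_i\mid D_{\le i-\tau}),\qquad \mathrm{err}_\tau(\omega)=\|\omega\,\bar\mu_\tau-d_*\|_1,$$

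where $\|\cdot\|_1$ is the total variation norm. An instance with $q_*\in\mathcal Q$ is *covered* if, almost surely, some $\omega\in\mathcal W$ has $\mathrm{err}_1(\omega)=0$. The condition concerns only the whole log, and the weight may be random. We study

$$\mathcal L(\mathcal Q,\mathcal W)=\inf_{I\text{ valid for }\mathcal Q}\ \ \sup_{\text{covered instances}}\ \mathbb E\,|I|.$$

**Notation.** We write $\mathbb E_n$ for the average over the data and $h'$ for $h(x')$. The Bellman residual of $q$ and the imbalance of $\omega$ on $h$ are

$$Z^q=q-\gamma q'-r\in[-2,1],\qquad \Delta(\omega,h)=\nu(h)+\mathbb E_n[\omega(\gamma h'-h)].$$

The letters $c$ and $C$ denote positive universal constants.

## 3 Related Work

**Primal–dual intervals.** Feng et al. (2020) and Jiang and Huang (2020) bound the value by optimizing over Q-functions that pass weighted Bellman tests. Feng et al. (2021) proved validity under Assumption 2.1 and gave a dual form. Their length bound adds a Rademacher complexity of $\mathcal W$ to a uniform imbalance over $\mathcal Q$. Zanette and Wainwright (2022) use self-normalized tests with squared radius of order $\log(|\mathcal Q||\mathcal W|/\delta)/n$. These are the closest results to ours.

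**Non-adaptive data.** With a fixed behavior policy, the leading term can be free of class complexity. Kallus and Uehara (2022) show this given rates for the nuisance estimates, and Uehara et al. (2021) under completeness. Amortila et al. (2026) and Li and Jiang (2026) give dimension-free data-dependent bounds under realizability. We show that no interval valid under Assumption 2.1 has a complexity-free leading term in general.

**Adaptive data.** Khamaru et al. (2021) and Lattimore (2023) show that adaptive linear regression costs a dimension factor even for one functional. Proposition 7.1(a) is related, but it forces a long interval on a non-adaptive design with a bounded ratio. Madhow et al. (2023) study tabular OPE with adaptive logs. Deshpande et al. (2018) debias with predictable weights, and Lee and Ma (2024) use online learning for the outcome model when propensities are known.

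**Borrowed ideas.** Contraction under the target occupancy goes back to Tsitsiklis and Van Roy (1997). Van der Laan and Kallus (2026) use it to dispense with completeness. Pairwise comparison of Q-functions follows Xie and Jiang (2021). Our tests are betting tests (Waudby-Smith and Ramdas, 2024), and our learner is Prod (Cesa-Bianchi et al., 2007). The potential in Section 4 is modeled on the Bellman-function proof of the Carleson embedding theorem (Nazarov and Treil, 1996). Proposition 7.1(b) uses states that the target policy never visits, as do Foster et al. (2022).

## 4 An Energy Identity for Pairs of Q-Functions

Fix two candidates $q,\tilde q$, and put $f=\tilde q-q$ and $a=f-\gamma f'=Z^{\tilde q}-Z^q$. For every weight $\omega$,

$$\nu(\tilde q)-\nu(q)=\Delta(\omega,f)+\mathbb E_n[\omega a].\tag{2}$$

We want to certify that $\mathbb E_n[\omega a^2]$ is small, since this controls both the fluctuation of the imbalance and the regret of a learner. The usual argument uses the potential $f^2$. It produces a noise term $\mathbb E_n[\omega f^2(Z^q)^2]$, and bounding that term directly loses a factor $1/(1-\gamma)$. We therefore use a potential whose drift also contains the noise term.

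Let $g(z)=1+2z-z^2/2$, which maps $[0,1]$ into $[1,5/2]$. For the ordered pair $(q,\tilde q)$, define

$$u=u_{q,\tilde q}=\frac{f}{g(q)},\qquad \Phi=\frac{f^2}{g(q)},\qquad \psi=\psi_{q,\tilde q}=u+\tfrac12(2-q)u^2 .$$

The *energy* of a transition is

$$e=\gamma\Phi'-\Phi+2uZ^{\tilde q}-2\psi Z^{q}.\tag{3}$$

**Lemma 4.1.** For every transition with $r\in[0,1]$, we have $e\ge0$ and

$$a^2\le16e,\qquad \max\big\{(uZ^{\tilde q})^2,\ (\psi Z^q)^2,\ (\Phi-\gamma\Phi')^2\big\}\le40e .$$

Write $\mathcal E_\omega(q,\tilde q)=\mathbb E_n[\omega e]$. In (3), the first two terms telescope under a good weight. The last two are weighted Bellman residuals, which can be tested. By Lemma 4.1, the variances of these tests are bounded by the energy itself.

## 5 Concentration Inequality and Bellman Tests

We use one standard concentration inequality throughout.

**Lemma 5.1.** Let $(\mathcal G_i)_{i\in\mathbb Z}$ be a filtration, and let $X_i$ be $\mathcal G_i$-measurable with $|X_i|\le1/2$. For every integer $\tau\ge1$ and every $s>0$,

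$$\Pr\Big(\sum_{i=1}^n\big(X_i-X_i^2-\mathbb E[X_i\mid\mathcal G_{i-\tau}]\big)>\tau s\Big)\le e^{-s}.$$

A *test* is a sequence $h_i\in[-1/4,1/4]$, where $h_i$ is a function of $(D_{<i},x_i)$. Its *score* on $q$ is

$$\sum_{i=1}^n\big(h_iZ^q_i-h_i^2(Z_i^q)^2\big).$$

Let $\mathcal Q$ be finite, and let $\mathcal W$ be countable with a strictly positive prior $p$. Set $\eta=1/(640B)$, choose a finite set of step sizes $\Lambda\subset(0,\eta]$, and put

$$k_{\mathcal Q}=\log|\mathcal Q|,\qquad k_\omega=\log\frac1{p(\omega)},\qquad t=1+\log\frac{6|\Lambda|}{\delta}.$$

**Learned weights.** For an ordered pair $(q_1,q_2)$ and $\lambda\in\Lambda$, define the concave gain

$$G_i(w)=w\,(Z_i^{q_1}-Z_i^{q_2})-\lambda w^2\big((Z_i^{q_1})^2+(Z_i^{q_2})^2\big),\qquad w\in[0,B].$$

It satisfies $|\eta G_i|\le1/2$. The learner keeps a distribution on $\mathcal W$ and plays its mean:

$$p_i(\omega)\propto p(\omega)\prod_{j<i}\big(1+\eta G_j(\omega(x_j))\big),\qquad w_i^{q_1,q_2,\lambda}=\sum_\omega p_i(\omega)\,\omega(x_i).$$

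**Algorithm 1 (Confidence interval).** Retain $q\in\mathcal Q$ if none of its scores below exceeds the threshold, for all $\omega\in\mathcal W$, $\tilde q\in\mathcal Q$ and $\lambda\in\Lambda$.

| Family | Tests $h_i$ applied to $q$ | Threshold |
|---|---|---|
| Fixed weights | $\pm\lambda\,\omega(x_i)$ | $k_\omega+t$ |
| Energy | $\eta\,(\omega u_{\tilde q,q})(x_i)$ and $-\eta\,(\omega\psi_{q,\tilde q})(x_i)$ | $k_{\mathcal Q}+k_\omega+t$ |
| Learned weights | $\lambda w_i^{q,\tilde q,\lambda}$ and $-\lambda w_i^{\tilde q,q,\lambda}$ | $k_{\mathcal Q}+t$ |

Let $\mathcal C$ be the retained set. Output

$$I=\Big[\min_{q\in\mathcal C}\nu(q)-\tfrac1n,\ \max_{q\in\mathcal C}\nu(q)+\tfrac1n\Big]\cap[0,1],$$

or the empty set if $\mathcal C$ is empty.

The first family is a variance-sensitive form of the primal bound of Feng et al. (2021). The other two give the improvement.

**Proposition 5.2.** Suppose that Assumption 2.1 holds and that some $q^\circ\in\mathcal Q$ has $\|q^\circ-q_*\|_\infty\le1/n$. With probability at least $1-\delta$, we have $q^\circ\in\mathcal C$, and hence $J_*\in I$.

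## 6 Non-Asymptotic Confidence Bounds

### 6.1 A Data-Dependent Bound

Define the empirical variance and the *offset imbalance*

$$V(\omega,q)=\mathbb E_n[\omega^2(Z^q)^2],\qquad \iota(\omega,q)=\max_{\tilde q\in\mathcal Q}\Big\{\max\big(|\Delta(\omega,f)|,|\Delta(\omega,\Phi)|\big)-\tfrac14\mathcal E_\omega(q,\tilde q)\Big\}.$$

Both are observable. Subtracting the energy is what makes $\iota$ typically of order $1/n$ rather than $1/\sqrt n$.

**Theorem 6.1.** For every dataset, and all $q\in\mathcal C$, $\omega\in\mathcal W$ and $\lambda\in\Lambda$,

$$|I|\le4\,\iota(\omega,q)+12\lambda V(\omega,q)+\frac{4\big(\min(k_{\mathcal Q},k_\omega)+t\big)}{\lambda n}+\frac{11\,(k_{\mathcal Q}+k_\omega+t)}{\eta n}.$$

The statement is deterministic, so $\omega$ may be chosen in hindsight.

### 6.2 Length of the Confidence Interval

Let $\sigma^2(x)=\mathbb E[(Z^{q_*})^2\mid x]$ and $v_\omega=\int\omega^2\sigma^2\,\mathrm d\bar\mu_\tau$. For the exact ratio, $v_\omega/n$ is the usual variance of the doubly robust estimator.

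**Theorem 6.2.** Assume the hypotheses of Proposition 5.2 and fix $\tau\ge1$. With probability at least $1-2\delta$, for all $\omega\in\mathcal W$ and $\lambda\in\Lambda$,

$$|I|\le C\left[\lambda v_\omega+\frac{\min(k_{\mathcal Q},k_\omega)+t}{\lambda n}+\frac{\tau B(k_{\mathcal Q}+k_\omega+t)}{n}+\mathrm{err}_\tau(\omega)\right].\tag{4}$$

Moreover, $v_\omega\le B(3+\mathrm{err}_\tau(\omega))$. If $\Lambda=\{2^{-j}\eta:0\le j\le\log_2n\}$, the first two terms can be replaced by

$$\sqrt{v_\omega\big(\min(k_{\mathcal Q},k_\omega)+t\big)/n}.$$

We record four consequences.

**Trajectory data.** Suppose that the log is one uniformly mixing trajectory and that $\mathcal W$ contains the ratio of $d_*$ to its stationary law. Taking $\tau$ of order the mixing time times $\log n$ gives $\mathrm{err}_\tau(\omega)=O(\tau B/n)$. The mixing time then appears only in the $1/n$ term, and the algorithm does not use it.

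**Infinite classes.** One may take $\mathcal Q$ to be a $1/n$-net and $\mathcal W$ a $B/n$-net in the supremum norm. Log cardinalities then become log covering numbers.

**Choosing the weight class.** Since (4) holds for every $\omega$, the interval adapts to the best of countably many weight models. However complex the weight, its cost in the leading term never exceeds $k_{\mathcal Q}$.

**Many targets.** The set $\mathcal C$ does not depend on $\nu$, so the intervals are valid for all initial laws at once. Given a finite policy class $\Pi$ whose Q-functions lie in $\mathcal Q$, run the algorithm at level $\delta/|\Pi|$ and select the policy with the largest lower endpoint. With probability at least $1-\delta$, its regret against each $\pi\in\Pi$ is at most the length of the interval for $\pi$.

## 7 Lower Bounds and the Min–Max Law

In this section,

$$\gamma\ge\tfrac12,\qquad\delta\le\tfrac1{20},\qquad n\ge B\ge\frac{20}{1-\gamma},\qquad N=\lceil n/B\rceil .$$

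Some restriction on $B$ is needed, because no instance is covered when $B<1/(1-\gamma)$.

**Proposition 7.1.** Let $1\le m\le N$ be an integer. There are problems and classes such that:

- **(a)** $|\mathcal Q|\le10^m$, $|\mathcal W|\le2^m$, and $\mathcal L(\mathcal Q,\mathcal W)\ge c\sqrt{m/N}$;
- **(b)** $|\mathcal Q|=2$, $|\mathcal W|\le2^m$, and $\mathcal L(\mathcal Q,\mathcal W)\ge c\,m/N$;
- **(c)** $|\mathcal Q|=2^m$, $|\mathcal W|=1$, and $\mathcal L(\mathcal Q,\mathcal W)\ge c\,m/N$;
- **(d)** $|\mathcal Q|=2$, $|\mathcal W|=1$, and $\mathcal L(\mathcal Q,\mathcal W)\ge c\min\{1,\sqrt{\log(1/\delta)/N}\}$.

Part (a) extends to weight classes of any shape. Let $\mathcal V=-\mathcal V\subset[-1,1]^m$ be finite with rational entries. Let $\mathcal W$ consist of weights proportional to $1\pm w_j$ on $m$ pairs of states, for $w\in\mathcal V$. Then for some finite $\mathcal Q$,

$$\mathcal L(\mathcal Q,\mathcal W)\ge\frac{c}{\sqrt{mN}}\ \mathbb E\max_{w\in\mathcal V}\langle w,\zeta\rangle,\qquad\zeta\sim\mathrm{Unif}\{\pm1\}^m.\tag{5}$$

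Thus a Rademacher penalty for the weight class is necessary when $\mathcal Q$ is rich. In (a), the log samples the later states first and the initial states afterwards. A valid interval must allow that the initial states were picked to lead to later states with favorable noise. In all four parts, the interval is long on an instance whose design is in fact non-adaptive.

**Theorem 7.2 (Min–max law).** Let $M_{\mathcal Q},M_{\mathcal W}\ge2$ be integers. Take the supremum below over all state-action spaces, target policies, initial laws, and classes with $|\mathcal Q|\le M_{\mathcal Q}$ and $|\mathcal W|\le M_{\mathcal W}$. Up to universal constants,

$$\sup\ \mathcal L(\mathcal Q,\mathcal W)\ \asymp\ \min\left\{1,\ \sqrt{\frac{B\log\big(\min(M_{\mathcal Q},M_{\mathcal W})/\delta\big)}{n}}+\frac{B\log\max(M_{\mathcal Q},M_{\mathcal W})}{n}\right\}.$$

Algorithm 1 attains the upper bound for every pair of classes.

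## 8 Conclusion and Future Directions

We have determined the optimal length of off-policy confidence intervals that are valid under arbitrary dependence and Q-function realizability. Tests of the Bellman residual attain it, so no other valid method, model-based or not, can improve the worst-case order.

The result is statistical. Algorithm 1 enumerates pairs of Q-functions and its constants are not optimized, so an efficient version remains open. Theorem 7.2 is a worst case over classes of given sizes, and a single net is lossy for classes of polynomial entropy. A characterization for each fixed pair of classes would be a natural next step.

# Appendix

## A Proof of Lemma 4.1

Fix a transition. Let $(f_1,q_1)$ equal $(f',q')$ with probability $\gamma$ and $(0,0)$ otherwise, and let $\langle\cdot\rangle$ denote the average over this choice. Put $g=g(q)$, $g_1=g(q_1)$, $u_1=f_1/g_1$ and $\Phi_1=f_1u_1$. Direct expansion gives

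$$\Phi_1-\Phi=2u(f_1-f)-u^2(g_1-g)+g_1(u_1-u)^2,$$

$$g_1-g=(2-q)(q_1-q)-\tfrac12(q_1-q)^2 .$$

We have $\langle\Phi_1\rangle=\gamma\Phi'$, $\langle f_1-f\rangle=Z^q-Z^{\tilde q}$ and $\langle q_1-q\rangle=-Z^q-r$. Averaging the first identity and comparing with (3) gives $e=e_1+e_2$, where

$$e_1=u^2\Big[(2-q)r+\tfrac12\langle(q_1-q)^2\rangle\Big]\ge0,\qquad e_2=\langle g_1(u_1-u)^2\rangle\ge0 .$$

Next, $f_1-f=g_1(u_1-u)+u(g_1-g)$, with $g_1\le5/2$ and $|g_1-g|\le2|q_1-q|$. By Jensen's inequality,

$$a^2\le\langle(f_1-f)^2\rangle\le5e_2+16e_1\le16e .$$

Also $(Z^q)^2\le2\langle(q_1-q)^2\rangle+2r$, so $(uZ^q)^2\le4e$. Since $|u|\le1$ and $|\psi|\le2|u|$,

$$(\psi Z^q)^2\le16e,\qquad(uZ^{\tilde q})^2\le2(uZ^q)^2+2a^2\le40e .$$

Finally, $\Phi_1-\Phi=f_1(u_1-u)+u(f_1-f)$ with $|f_1|\le1$. Hence

$$(\Phi-\gamma\Phi')^2\le2e_2+2\langle(f_1-f)^2\rangle\le34e .\qquad\square$$

## B Proofs of Lemma 5.1 and Proposition 5.2

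**Lemma 5.1.** For $|x|\le1/2$ we have $\exp(x-x^2)\le1+x$. Therefore

$$\mathbb E\big[\exp(X_i-X_i^2)\mid\mathcal G_{i-\tau}\big]\le\exp\big(\mathbb E[X_i\mid\mathcal G_{i-\tau}]\big).$$

Split the sum in the lemma into residue classes modulo $\tau$. By successive conditioning, the exponential of each partial sum has mean at most one. By convexity, so does the exponential of their average. Markov's inequality finishes the proof. $\square$

**Proposition 5.2.** Apply Lemma 5.1 with $\tau=1$, $\mathcal G_i=\sigma(D_{\le i},x_{i+1})$ and $X_i=h_iZ_i^{q^\circ}$. By Assumption 2.1 and the Bellman equation, $|\mathbb E[X_i\mid\mathcal G_{i-1}]|\le1/(2n)$. So any one test has score above $s+1$ with probability at most $\exp(-s)$.

Every sequence in Algorithm 1 is a test. Summing over the three families bounds the probability of discarding $q^\circ$ by

$$(2|\Lambda|+2+2|\Lambda|)\exp(1-t)\le\delta .\qquad\square$$

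## C Proof of Theorem 6.1

Fix $q,\tilde q\in\mathcal C$, $\omega\in\mathcal W$ and $\lambda\in\Lambda$. Abbreviate $\mathcal E=\mathcal E_\omega(q,\tilde q)$, $\iota=\iota(\omega,q)$, $V=V(\omega,q)$ and $T=k_{\mathcal Q}+k_\omega+t$.

**Step 1: the energy is small.** The candidate $\tilde q$ passes the test $\eta\omega u_{q,\tilde q}$, and $q$ passes the test $-\eta\omega\psi_{q,\tilde q}$. By Lemma 4.1 and $\omega\le B$, each of $\mathbb E_n[\omega uZ^{\tilde q}]$ and $-\mathbb E_n[\omega\psi Z^q]$ is at most

$$40\eta B\,\mathcal E+\frac{T}{\eta n}=\frac{\mathcal E}{16}+\frac T{\eta n}.$$

Since $\nu(\Phi)\ge0$,

$$\mathbb E_n[\omega(\gamma\Phi'-\Phi)]\le\Delta(\omega,\Phi)\le\iota+\mathcal E/4 .$$

Multiply (3) by $\omega$ and average. This gives $\mathcal E\le\iota+\mathcal E/2+4T/(\eta n)$, that is,

$$\frac{\mathcal E}2\le\iota+\frac{4T}{\eta n}.\tag{6}$$

Put $Y=(Z^q)^2+(Z^{\tilde q})^2$. Then $Y\le8$ and $Y\le3(Z^q)^2+2a^2$, so

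$$\mathbb E_n[\omega^2Y]\le3V+32B\mathcal E.\tag{7}$$

**Step 2: fixed weights.** Add the score of $\pm\lambda\omega$ on $\tilde q$ to the score of $\mp\lambda\omega$ on $q$. By (7) and $\lambda B\le1/640$,

$$|\mathbb E_n[\omega a]|\le\lambda\,\mathbb E_n[\omega^2Y]+\frac{2(k_\omega+t)}{\lambda n}\le3\lambda V+\frac{\mathcal E}4+\frac{2(k_\omega+t)}{\lambda n}.\tag{8}$$

**Step 3: learned weights.** Let $(q_1,q_2)$ be either ordering of $q$ and $\tilde q$. Let $G_i$ and $w_i$ be its gains and learned weights, and write $\omega_i=\omega(x_i)$. The score of $\lambda w_i$ on $q_1$ and the score of $-\lambda w_i$ on $q_2$ add up to $\lambda\sum_iG_i(w_i)$. Hence

$$\sum_iG_i(w_i)\le\frac{2(k_{\mathcal Q}+t)}\lambda .$$

At step $i$, the normalizing constant of the learner is multiplied by

$$1+\eta\sum_{\tilde\omega}p_i(\tilde\omega)\,G_i(\tilde\omega(x_i))\le\exp\big(\eta G_i(w_i)\big),$$

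where we used the concavity of $G_i$. The final normalizing constant is at least $p(\omega)\prod_i(1+\eta G_i(\omega_i))$. Taking logarithms and using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\sum_iG_i(\omega_i)\le\sum_iG_i(w_i)+\frac{k_\omega}\eta+\eta\sum_iG_i(\omega_i)^2 .$$

By Lemma 4.1 and $Y\le8$,

$$\eta\,G_i(\omega_i)^2\le2\eta\omega_i^2a_i^2+2\eta\lambda^2\omega_i^4Y_i^2\le32\eta B\,\omega_ie_i+\lambda\omega_i^2Y_i .$$

Here $e_i$ is the energy of the $i$th transition. The two orderings give $G_i(\omega_i)=\pm\omega_ia_i-\lambda\omega_i^2Y_i$. Combining these facts with (7) yields

$$|\mathbb E_n[\omega a]|\le6\lambda V+\frac{\mathcal E}4+\frac{2(k_{\mathcal Q}+t)}{\lambda n}+\frac{k_\omega}{\eta n}.\tag{9}$$

**Step 4: conclusion.** Insert the better of (8) and (9) into (2). Use $|\Delta(\omega,f)|\le\iota+\mathcal E/4$, and then (6):

$$|\nu(\tilde q)-\nu(q)|\le2\iota+6\lambda V+\frac{2(\min(k_{\mathcal Q},k_\omega)+t)}{\lambda n}+\frac{5T}{\eta n}.$$

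This holds for all $\tilde q\in\mathcal C$. The length of $I$ is at most twice the right side plus $2/n$, and $2/n\le T/(\eta n)$. $\square$

## D Proof of Theorem 6.2

Take $q=q^\circ$, which is retained with probability at least $1-\delta$. We bound $\iota$ and $V$ using Lemma 5.1 with $\mathcal G_i=\sigma(D_{\le i})$. As before, $T=k_{\mathcal Q}+k_\omega+t$.

**Imbalance.** For $\omega\in\mathcal W$, $\tilde q\in\mathcal Q$ and $h\in\{f,\Phi\}$, take $X_i=\pm\eta\,\omega(x_i)(h(x_i)-\gamma h(x_i'))$ and $s=T$. Lemma 4.1 gives $\sum_iX_i^2\le\eta n\,\mathcal E_\omega(q,\tilde q)/16$. By Assumption 2.1,

$$\frac1n\sum_i\mathbb E\big[\omega(x_i)(h(x_i)-\gamma h(x_i'))\mid\mathcal G_{i-\tau}\big]=\int\omega\,(h-\gamma Ph)\,\mathrm d\bar\mu_\tau .$$

By (1), this is within $2\,\mathrm{err}_\tau(\omega)$ of $\nu(h)$. A union bound shows that, outside an event of probability $4\exp(-t)$, for all $\omega$,

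$$\iota(\omega,q^\circ)\le\frac{\tau T}{\eta n}+2\,\mathrm{err}_\tau(\omega).$$

**Variance.** Take $X_i=\omega(x_i)^2(Z_i^{q^\circ})^2/(8B^2)\in[0,1/2]$ and $s=k_\omega+t$. Then $X_i-X_i^2\ge X_i/2$. Also $\mathbb E[(Z^{q^\circ})^2\mid x]\le2\sigma^2(x)+8/n^2$. Outside an event of probability $\exp(-t)$, for all $\omega$,

$$V(\omega,q^\circ)\le4v_\omega+\frac{16B^2}{n^2}+\frac{16\tau B^2(k_\omega+t)}n .$$

Since $5\exp(-t)\le\delta$ and $\lambda B\le1$, Theorem 6.1 now gives (4).

**The bound on $v_\omega$.** Because $r$ and $q_*$ lie in $[0,1]$,

$$\sigma^2=\mathbb E[(r+\gamma q_*')^2\mid x]-q_*^2\le3\,\mathbb E[r\mid x]+\gamma P(q_*^2)-q_*^2 .$$

By (1), $\int\sigma^2\,\mathrm dd_*\le3J_*\le3$. Moreover $\sigma^2\le1$, as it is the variance of a variable in $[0,2]$. Hence $v_\omega\le B(3+\mathrm{err}_\tau(\omega))$.

**The dyadic grid.** Let $\kappa=\min(k_{\mathcal Q},k_\omega)+t$ and $\lambda^*=\sqrt{\kappa/(nv_\omega)}$. If $\lambda^*$ lies within the range of the grid, take a grid point within a factor two of it. If $\lambda^*>\eta$, take $\lambda=\eta$, so that both terms are $O(B\kappa/n)$. Otherwise take the smallest grid point, which is at most $2\eta/n$. Both terms are then at most $\lambda v_\omega\le B/n$, since $v_\omega\le B^2$. $\square$

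## E Proof of Proposition 7.1

All constructions have one action and state space $\mathcal X_0\times[0,1]$, with $\mathcal X_0$ finite. We call the second coordinate a *tag*. Functions in $\mathcal Q$ and $\mathcal W$ ignore it. Initial states and next states receive independent uniform tags, as do sampled states unless we say otherwise. The set $\mathcal X_0$ contains an absorbing *sink* with zero reward, at which all candidates vanish.

**Lemma E.1.** Let $(q,D_n)$ be a random pair with finite support, where $q\in\mathcal Q$ and $D_n$ is a dataset over $\mathcal X_0$. Suppose that $\mathbb E[Z_i^q\mid q,D_{<i},x_i]=0$ for all $i$. Attach independent uniform tags to the data. Then every valid interval satisfies $\Pr(\nu(q)\notin I)\le\delta$.

*Proof.* Condition on $q$. For each possible history $\mathsf h=(D_{<i},x_i)$, draw an independent uniform tag $U_{\mathsf h}$. These tags are almost surely distinct.

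Define an environment as follows. At $(x_i,U_{\mathsf h})$, the outcome has the conditional law of $(r_i,x_i')$ given $(q,\mathsf h)$. At every other point $x$, the reward is $q(x)$ and the next state is the sink. Then $q$ solves the Bellman equation everywhere, so $q_*=q$.

The logger draws $x_i$ from its conditional law given $(q,D_{<i})$ and visits $(x_i,U_{\mathsf h})$. This satisfies Assumption 2.1, so the error probability is at most $\delta$ for each choice of tags. No history occurs twice. Averaging over the tags therefore gives the law in the statement. $\square$

Let $\ell=\lceil N/m\rceil$, so that $N\le m\ell\le2N$. Each construction uses at most $5N\le n/2$ samples outside the sink and takes the remaining samples at the sink, last. The ratio at the sink is thus at most $2/(1-\gamma)\le B$. The initial states are sampled $N$ times from $\nu$, so their ratio is $n/N\le B$. Fix a valid interval $I$ throughout.

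### E.1 Part (a) and inequality (5)

There is one start state and there are $2m$ middle states $(j,b)$, with $j\le m$ and $b=\pm1$. Let $\varepsilon=1/(20\sqrt\ell)$. Let $L$ be a common denominator of the entries of $\mathcal V$, and let $\Gamma_k=L^{-1}\mathbb Z\cap[-km,km]$. The candidates are indexed by $\theta\in\{\pm1\}^m$ and $\beta\in\Gamma_2$:

$$q_{\theta,\beta}(j,b)=\tfrac12+\varepsilon\theta_jb,\qquad q_{\theta,\beta}(\text{start})=\tfrac14+\tfrac\gamma2+\frac{\gamma\varepsilon\beta}m .$$

**Covered instances.** Fix $\theta\in\{\pm1\}^m$, $w\in\mathcal V$ and $\alpha\in\Gamma_1$. The state $(j,b)$ pays a Bernoulli reward with mean $1/2+\varepsilon\theta_jb$ and moves to the sink. The start state pays $1/4+\gamma\varepsilon\alpha/m$ and moves to $(j,b)$ with probability $(1+bw_j)/(2m)$. Then $q_*=q_{\theta,\,\alpha+\langle\theta,w\rangle}$.

The log first samples each middle state $\ell$ times and then samples the start state. The ratio at $(j,b)$ is $\gamma n(1+bw_j)/(2m\ell)\le B$. The whole ratio function depends only on $w$, and $\mathcal W$ is the set of these functions.

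**A coupling.** Let $P_\pm$ be the law of the $2\ell$ rewards from pair $j$ when $\theta_j=\pm1$. Their Kullback–Leibler divergence is at most $34\ell\varepsilon^2$, so their total variation distance is at most $1/4$ by Pinsker's inequality. We can therefore write

$$P_\pm=\tfrac34P_0+\tfrac14P'_\pm$$

for probability measures $P_0,P'_+,P'_-$.

Independently for each $j$, draw $\chi_j\sim\mathrm{Bernoulli}(3/4)$ and uniform signs $\zeta_j,\zeta_j'$.

- If $\chi_j=1$, draw the rewards of pair $j$ from $P_0$ and set $\theta_j^\pm=\pm\zeta_j$.
- If $\chi_j=0$, draw them from $P'_{\zeta_j'}$ and set $\theta_j^\pm=\zeta_j'$.

Let $w=w(\zeta)$ maximize $\langle w,\zeta\rangle$ over $\mathcal V$. Draw $\alpha$ independently and uniformly from $\Gamma_1$, and generate the start samples from $(w,\alpha)$. Call the resulting law $\mathbb P$.

Under $\mathbb P$, the middle rewards have law $\bigotimes_j\frac12(P_++P_-)$ and are independent of $(w,\alpha)$. So the data law is a mixture of covered instances. In addition, for each choice of sign, the middle rewards given $\theta^\pm$ have law $\bigotimes_jP_{\theta_j^\pm}$.

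**Two explanations of the same data.** Put $\beta^\pm=\alpha+\langle\theta^\pm,w\rangle$ and $q^\pm=q_{\theta^\pm,\beta^\pm}$. Define $\mathbb P^\pm$ like $\mathbb P$, except that $\beta^\pm$ is drawn independently and uniformly from $\Gamma_2$, and then $\alpha=\beta^\pm-\langle\theta^\pm,w\rangle$. Rewards remain in $[0,1]$, and

$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P^\pm}\le\frac{|\Gamma_2|}{|\Gamma_1|}\le2 .$$

Under $\mathbb P^\pm$, the pair $(q^\pm,D_n)$ satisfies the hypothesis of Lemma E.1. For the middle samples, this follows from their conditional law given $\theta^\pm$. For the start samples, the residual has mean zero even after conditioning also on $w$. Consequently, with $\mathbb P$-probability at least $1-4\delta$, the interval contains both $\nu(q^+)$ and $\nu(q^-)$. These values differ by $2\gamma\varepsilon X/m$, where

$$X=\sum_j\chi_j\zeta_jw_j .$$

**The expected gap.** Let $M=\max_{w\in\mathcal V}\langle w,\zeta\rangle$ and $R=\mathbb EM$. As $\mathcal V$ is symmetric, $M$ is a seminorm of $\zeta$, and $\|w\|_2^2\le\mathbb EM^2$ for every $w\in\mathcal V$. The Khinchin–Kahane inequality with the optimal constant (Latała and Oleszkiewicz, 1994) states that $\mathbb EM^2\le2R^2$ for every such seminorm. Hence

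$$\mathbb EX=\tfrac34R,\qquad\mathbb EX^2=\tfrac9{16}\mathbb EM^2+\tfrac3{16}\mathbb E\|w\|_2^2\le\tfrac32R^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|I|\ge\frac{2\gamma\varepsilon}m\Big(\tfrac34-\sqrt{6\delta}\Big)R\ge\frac{R}{100\sqrt{2mN}} .$$

Some covered instance in the mixture has at least this expected length, which proves (5). For $\mathcal V=\{\pm1\}^m$ we have $R=m$, $|\mathcal W|=2^m$ and $|\mathcal Q|=2^m(4m+1)\le10^m$. This proves (a).

### E.2 Part (b)

There are $m$ middle states, a start state and a *trap*. Let $\rho=1/(8\ell)$. The candidates are $q_0\equiv0$ and the function $q_1$ given by

$$q_1(\text{trap})=1,\qquad q_1(\text{middle})=\gamma\rho,\qquad q_1(\text{start})=\gamma^2\rho .$$

All observed rewards are zero. First sample each middle state $2\ell$ times. Each sample independently moves to the trap with probability $\rho$, and to the sink otherwise.

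Let $A$ be the set of middle states with no observed move to the trap. Each state lies in $A$ with probability at least $3/4$. By Markov's inequality, $|A|\ge m/2$ with probability at least $1/2$. Next sample the start state, and let it move to a uniform element of $A$, or to any middle state if $A$ is empty.

Lemma E.1 applies to both $q_0$ and $q_1$. So $I$ contains both $0$ and $\gamma^2\rho$ with probability at least $1-2\delta$.

Now condition on all untagged middle outcomes and on the tags of the samples at middle states outside $A$. Suppose that $|A|\ge m/2$. The conditional data law is that of the following instance.

- All rewards are zero, and the trap moves to the sink.
- States in $A$ move to the sink, and the start state moves uniformly to $A$.
- The tagged points sampled outside $A$ have their recorded outcomes. All remaining points move to the sink.

Here $q_*=q_0$. The ratio is zero at the trap and at middle states outside $A$, and it equals $\gamma n/(2\ell|A|)\le B$ on $A$. It depends only on $A$, so at most $2^m$ weights cover all these instances. One of them has

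$$\mathbb E|I|\ge\gamma^2\rho\,\big(\tfrac12-2\delta\big)\ge c\,m/N .$$

### E.3 Part (c)

Let $\nu$ put mass $1/(2N)$ on each of $m$ light states and the remaining mass on one other state. Let $\mathcal Q$ consist of the indicators of all sets of light states. Consider the instance in which every state pays zero and moves to the sink. One weight covers it.

Let $A$ be the set of light states missed by the $N$ samples. Then $\mathbb E|A|=m(1-\frac1{2N})^N\ge m/2$. The residuals of both $0$ and $\mathbf 1_A$ vanish on the data. By Lemma E.1, $I$ contains both $0$ and $|A|/(2N)$ with probability at least $1-2\delta$. Therefore

$$\mathbb E|I|\ge\frac{m/2-2\delta m}{2N}\ge\frac m{5N}.$$

### E.4 Part (d)

A single start state pays a Bernoulli reward and moves to the sink. The mean reward is $1/2$ under $\mathbb P_0$ and $1/2+\varepsilon$ under $\mathbb P_1$, where

$$\varepsilon=\tfrac14\min\big\{1,\sqrt{\log(1/\delta)/N}\big\}.$$

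Both instances have the same ratio, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac83N\varepsilon^2\le\frac16\log(1/\delta)$. The event $F=\{1/2+\varepsilon\notin I\}$ has $\mathbb P_1(F)\le\delta$. By the data-processing inequality,

$$\mathbb P_0(F)\log(1/\delta)\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\log2 ,$$

so $\mathbb P_0(F)\le0.4$. Under $\mathbb P_0$, the interval therefore contains both means with probability at least $1/2$, and $\mathbb E|I|\ge\varepsilon/2$. $\square$

## F Proof of Theorem 7.2

Let $M_{\min}=\min(M_{\mathcal Q},M_{\mathcal W})$.

**Upper bound.** Use the uniform prior on $\mathcal W$ and the single step size

$$\lambda=\min\Big\{\eta,\ \sqrt{\log(M_{\min}/\delta)/(Bn)}\Big\}.$$

The interval is valid by Proposition 5.2. On a covered instance, some $\omega$ has $\mathrm{err}_1(\omega)=0$ and $v_\omega\le3B$.

With $\lambda$ held fixed, lowering $\delta$ to any $\delta'\le\delta$ only enlarges the interval. So (4), with $\tau=1$ and $\delta'$ in place of $\delta$, bounds $|I|$ with probability at least $1-2\delta'$. This bound is affine in $\log(1/\delta')$. Integrating the tail gives

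$$\mathbb E|I|\le C\left[\sqrt{\frac{B\log(M_{\min}/\delta)}n}+\frac{B\log(M_{\mathcal Q}M_{\mathcal W}/\delta)}n\right].$$

We also have $|I|\le1$. When $B\log(1/\delta)\le n$, the term $B\log(1/\delta)/n$ is absorbed by the square root. Otherwise the claimed bound is of constant order.

**Lower bound.** Apply Proposition 7.1 as follows:

- part (d);
- part (b) with $m=\min\{N,\lfloor\log_2M_{\mathcal W}\rfloor\}$;
- part (c) with $m=\min\{N,\lfloor\log_2M_{\mathcal Q}\rfloor\}$;
- part (a) with $m=\min\{N,\lfloor\log_{10}M_{\min}\rfloor\}$, if $M_{\min}\ge10$.

If $M_{\min}<10$, then $\log M_{\min}\le\log(1/\delta)$, and part (d) already accounts for that term. Since $N\le2n/B$, the largest of these bounds is at least a universal constant times the stated expression. $\square$
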